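\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib,fullpage,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\E}{\mathbf{E}}

\begin{document}

\title{Paying Once per Feature: Online Sparse Linear Regression\\ with Drifting Coefficients under RIP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online sparse linear regression, a learner predicts each label after observing only $k_0$ of the $d$ features. We study this problem when the best $k$-sparse model changes over time. Under a restricted isometry assumption, and for arbitrary bounded labels, we give a polynomial-time algorithm with expected regret
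$\tilde O\big(Nd/k_0+\min\{M,(kT)^{1/3}P^{2/3}\}\big)$
over $T$ rounds. Here $N$ counts the insertions of a feature into the comparator's support, $M$ counts the changes of its coefficients, and $P$ is their total variation. The second term is the optimal rate for a learner who is told which features matter. Finding those features therefore costs an additive $\tilde O(d/k_0)$ each, however much their coefficients move. A budget of $O(k+\log T)$ suffices, and $N,M,P$ need not be known. For random designs we prove lower bounds that match up to logarithmic factors. For a fixed comparator, our bound improves the $T^{2/3}$ regret of Kale, Karnin, Liang and P\'al to polylogarithmic in $T$.
\end{abstract}

\section{Introduction}

When features are expensive, a predictor has to learn which features to acquire and how to weight them. These two things often change at very different speeds. The medical tests that are informative about a disease may stay the same for years, while their relation to the outcome moves with the season, the population and the instruments. We would like to pay for discovering a test once, and then follow its coefficient as cheaply as if we had known about the test all along.

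\emph{Online sparse linear regression} (OSLR) models the cost of features by a budget. In each of $T$ rounds, the learner observes at most $k_0$ coordinates of $x_t\in\R^d$, predicts $\widehat y_t$, and then sees the label $y_t$. We measure its performance against a sequence $u=(u_1,\dots,u_T)$ of $k$-sparse vectors:
\[
\Regret_T(u)=\sum_{t=1}^T(y_t-\widehat y_t)^2-\sum_{t=1}^T(y_t-\ip{x_t}{u_t})^2 .
\]

The usual formulation takes $u_1=\dots=u_T$, and even this case is computationally hard without assumptions \citep{foster}. \citet{kale} showed that the \emph{restricted isometry property} (RIP) makes it tractable. For arbitrary labels, their algorithm has regret of order $(d/k_0)^{1/3}T^{2/3}$, up to logarithms and factors depending on $k$ and the condition number.

Our starting point is that their proof gives more than their theorem states. It compares the learner with a fixed set of features whose weights are refitted in every mini-batch, and only discards this freedom in the last step. This suggests asking what feature selection costs by itself, when the weights are free to move.

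There is a good reason to expect a high cost. A learner that samples features afresh in each round sees a given one only once in $d/k_0$ rounds. If the coefficient keeps changing sign, the evidence cancels before it accumulates. Restarting a stationary algorithm pays for a new search after every change. In nonstationary bandit problems, a multiplicative price of this kind is unavoidable \citep{besbes}.

We show that under RIP the price is additive. The optimal regret is the cost of finding the features plus the cost of tracking their coefficients, and a polynomial-time algorithm attains it.

\subsection{Summary of Results}

Let $N$ be the number of insertions into the comparator's support, $M$ the number of coefficient changes, and $P$ the total variation of the coefficients. Treating the parameters of the RIP assumption as constants, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:informal}
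\E\Regret_T(u)=O\!\left(\frac{Nd}{k_0}\log^3(dT)+\min\Big\{M\log(dT),\ (kT)^{1/3}\big(P\log(dT)\big)^{2/3}\Big\}\right).
\end{equation}
The labels are arbitrary, and one algorithm achieves this for all $u$. If the support is fixed then $N\le k$. The dimension enters the tracking term only through a logarithm.

For a fixed comparator the tracking term vanishes (Corollary~\ref{cor:static}). This answers the question of \citet{kale} whether their agnostic bound can be improved. It also shows that the $\Omega(\sqrt T)$ lower bound they mention does not extend to RIP designs with a budget of $O(k+\log T)$.

Section~\ref{sec:lower} shows that both terms of \eqref{eq:informal} are necessary up to logarithms, even for independent features and a well-specified model. It also shows that the additive form depends on the environment not seeing the learner's queries. If it does see them, the regret can be $\Omega(Md/k_0)$ with $N=1$.

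The algorithm divides its budget among three roles. A \emph{core} of $O(k)$ features carries a model whose coefficients are tracked. \emph{Scouts} follow random features for whole intervals of time, at every dyadic length. They look for a \emph{spike}, which is an interval on which a feature correlates strongly with the residual of the core. Each reported spike doubles the weight of its feature, and heavy features form the core.

With arbitrary labels, irrelevant features can also spike and push relevant ones out. The third role pays for this. \emph{Bettors} follow features drawn according to the weights and add corrections to the prediction. They lose almost nothing, and they win on every spike they see. We prove that their winnings cover the cost of finding the evicted features again. The bets never feed back into the core, which gives the independence that the proof needs.

\subsection{Related work}

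OSLR goes back to \citet{zolghadr} and \citet{kaleopen}. \citet{foster} gave an inefficient algorithm with $\sqrt T$ regret, and \citet{cao} give further upper and lower bounds on the minimax regret. For a fixed, well-specified model, efficient algorithms were given by \citet{kale}, \citet{ito} and \citet{li}. The last of these needs only a compatibility condition, which is weaker than RIP. These guarantees concern a fixed comparator. \citet{sun} experiment with feature selection under drifting coefficients, with all features observed. We know of no earlier bound that separates search from tracking under limited observation.

With full information, the rate $T^{1/3}P^{2/3}$ for arbitrary labels is due to \citet{baby}, with factors polynomial in the dimension. \citet{saad} showed that combining and observing a few experts can give fast rates against a fixed expert. Our predictor has sparsity linear in the ratio of restricted eigenvalues, as does the batch algorithm of \citet{axiotis}. \citet{lin} show, under the Small-Set Expansion Hypothesis, that no smaller power of this ratio is efficiently achievable in the batch problem.

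Several components of our algorithm are known. The feature weights follow Winnow \citep{littlestone}. Both they and the coefficient trackers use fixed share \citep{herbster}, and the trackers use a quadratic surrogate as in \citet{metagrad}. Each bettor is a predictor with negligible loss against the zero prediction, in the spirit of \citet{evendar} and \citet{kapralov}. The bettors' features are resampled lazily, as in \citet{geulen}, and the norm constraint is handled following \citet{cutkosky}. Random exploration on dyadic intervals is used for nonstationary bandits by \citet{wei}. Our contribution is the reduction of regret to counting spikes, together with the accounting that sets the bettors' winnings against the scouts' work.

\subsection{Notation and Preliminaries}

We write $[d]=\{1,\dots,d\}$ and $x(i)$ for a coordinate of $x$, and we set $\sign(0)=0$. Throughout, $\norm{x_t}_\infty\le1$ and $|y_t|\le1$. The examples may be a fixed sequence or a random process. In either case they are independent of the learner's random choices.

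The rounds are divided into $n=T/t_0$ consecutive blocks $\mc T_1,\dots,\mc T_n$ of length $t_0$, where we assume that $t_0$ divides $T$. Let $\Sigma_b=\frac1{t_0}\sum_{t\in\mc T_b}x_tx_t^\top$, and let $\mc F_b$ be generated by the examples in the first $b$ blocks.

\begin{definition}[Block RIP]\label{def:rip}
The examples satisfy \emph{block RIP} with parameters $(\mu,L,K,t_0)$, where $0<\mu\le L$, if almost surely, for every block $b$ and every $v$ with $\norm v_0\le K$,
\[
\mu\norm v_2^2\le v^\top\E[\Sigma_b\mid\mc F_{b-1}]\,v\le L\norm v_2^2 .
\]
We write $\kappa^2=L/\mu$. Note that $\mu\le1$.
\end{definition}

For a fixed sequence, this says that each block satisfies RIP. It is the block condition of \citet{kale}, except that we fix the scale of the restricted eigenvalues as well as their ratio. For independent features with a well-conditioned second moment matrix it holds with $t_0=1$, and $y_t$ may then depend arbitrarily on $x_t$ and the past.

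A \emph{dyadic interval} is a set of blocks $\{j2^\ell+1,\dots,(j+1)2^\ell\}\subseteq[n]$ with integers $j,\ell\ge0$. There are at most $2n$ of them, and any two are nested or disjoint. We will use the inequality
\begin{equation}\label{eq:prod}
e^{y-y^2}\le1+y\qquad\text{for }y\ge-1/2 .
\end{equation}

\subsection{Online Sparse Linear Regression with Drifting Coefficients}

In round $t$ the learner
\begin{enumerate}
\item chooses $S_t\subseteq[d]$ with $|S_t|\le k_0$ and observes $x_t(i)$ for $i\in S_t$,
\item predicts $\widehat y_t$, and then observes $y_t$.
\end{enumerate}
A \emph{comparator path} consists of vectors $u_t$ with $\norm{u_t}_1\le1$, together with sets $V_t$ of size at most $k$ that contain their supports. The path is deterministic and unknown to the learner. When the examples are a fixed sequence, it may be chosen with full hindsight. With $V_0=\emptyset$, define
\[
N=\sum_{t=1}^T|V_t\setminus V_{t-1}|,\qquad
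M=\sum_{t=2}^T\norm{u_t-u_{t-1}}_0,\qquad
P=\sum_{t=2}^T\norm{u_t-u_{t-1}}_1 .
\]
We assume $N\ge1$. A coefficient may vanish and reappear without increasing $N$, provided that its feature stays in $V_t$. To treat jumps and gradual drift together, for $h\in(0,1]$ let
\[
\Delta_h=\sum_{t=2}^T\sum_{i=1}^d\min\left\{1,\frac{|u_t(i)-u_{t-1}(i)|}{h}\right\}\ \le\ \min\{M,P/h\}.
\]

\section{Agnostic Setting}

In this section we make no assumption on the labels beyond boundedness. Let $Q$ be the power of two in $[dT,2dT)$, and set
\[
s=\lceil2^{15}\kappa^2k\rceil,\qquad z=\sqrt{72\ln Q},\qquad
\ell_T=1+\lfloor\log_2T\rfloor,\qquad k_1=\left\lfloor\frac{k_0-2s}{\ell_T}\right\rfloor .
\]
We assume $4s+2\ell_T\le k_0\le d$. Thus $s<d$ and $k_1\ge k_0/(2\ell_T)$. We have not tried to optimize constants.

\subsection{Algorithm}

The algorithm maintains a probability vector $p_b$ on the features. In block $b$ it predicts with $w_b+\beta_b$, where $w_b$ comes from the core and $\beta_b$ from the bettors. All updates use the correlations with the residual of $w_b$ \emph{alone}:
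\[
g_b=\frac1{t_0}\sum_{t\in\mc T_b}\big(y_t-\ip{x_t}{w_b}\big)x_t .
\]
We will have $\norm{w_b}_1\le1$, and hence $\norm{g_b}_\infty\le2$. The learner can compute $g_b(i)$ for every feature that it observes throughout block $b$.

\paragraph{The core.}
Let $C_b=\{i:p_b(i)\ge1/s\}$, so that $|C_b|\le s$. Each core feature has a \emph{tracker}, which is a distribution $\nu_i$ on the grid $\mc G=\{j/Q: j\in\mathbb Z,\ |j|\le Q\}$. Let $\nu^{\rm unif}$ be uniform on $\mc G$. Whenever $i$ enters the core, $\nu_i$ is reset to $(1-1/Q)\delta_0+\nu^{\rm unif}/Q$, where $\delta_0$ is the point mass at zero. Let $v_b(i)$ be the mean of $\nu_i$ for $i\in C_b$, and zero otherwise. Define
\begin{align}
w_b&=v_b/\max\{1,\norm{v_b}_1\},\label{eq:w}\\
\tilde g_b&=g_b-4\,\one[\norm{v_b}_1>1]\,\sign(v_b),\notag\\
r_{b,i}(a)&=2\tilde g_b(i)\big(a-v_b(i)\big)-\mu\big(a-v_b(i)\big)^2.\notag
\end{align}
After the block, each tracker is updated with $\lambda=\mu/144$:
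\begin{equation}\label{eq:tracker}
\nu_i(a)\leftarrow\Big(1-\frac1Q\Big)\frac{\nu_i(a)e^{\lambda r_{b,i}(a)}}{\sum_{a'\in\mc G}\nu_i(a')e^{\lambda r_{b,i}(a')}}+\frac{\nu^{\rm unif}(a)}Q .
\end{equation}

\paragraph{The scouts.}
For each dyadic interval $I$, an independent uniformly random set $O_I$ of $k_1$ features is observed throughout $I$.

\begin{definition}[Spike]
A dyadic interval $I$ is \emph{loud} for feature $i$ if $\left|\sum_{b\in I}g_b(i)\right|\ge z\sqrt{|I|}$. The pair $(i,I)$ is a \emph{spike} if $i\notin C_b$ for all $b\in I$, the interval $I$ is loud for $i$, and no proper dyadic subinterval of $I$ is loud for $i$.
\end{definition}

Spikes are defined whether or not the learner observes them. The spikes of one feature are disjoint, and every loud interval has length at least $z^2/4>1$. A spike $(i,I)$ is \emph{reported} if $i\in O_I$. Let $E_b$ be the set of features with a spike that ends at block $b$, and let $R_b\subseteq E_b$ contain those for which this spike is reported. The learner knows $R_b$ and sets
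\begin{equation}\label{eq:p}
m_b(i)=p_b(i)\one[i\in R_b]+\frac1{Qd},\qquad
Z_b=1+\norm{m_b}_1,\qquad
p_{b+1}=\frac{p_b+m_b}{Z_b}.
\end{equation}

\paragraph{The bettors.}
There are $s$ \emph{slots}, each holding one feature. A feature is \emph{watched} if some slot holds it. A bettor is a triple $(i,I,\xi)$ of a feature, a dyadic interval with $|I|\ge z^2/4$, and a sign. It starts at the first block of $I$ if $i$ is watched then. It runs until $I$ ends or $i$ ceases to be watched. Its rate is $\eta=z/(12\sqrt{|I|})\le1/6$. Its state $Y$ starts at $1/Q$ and is updated after each block by
\begin{equation}\label{eq:Y}
Y\leftarrow Y\exp\big(\xi\eta g_b(i)-6\eta^2\big).
\end{equation}
The total bet on feature $i$ is a sum over the bettors $j$ currently running on it:
\begin{equation}\label{eq:beta}
\beta_b(i)=\frac1{7L}\sum_j\xi_j\eta_j\frac{Y_j}{1+Y_j}.
\end{equation}

\begin{algorithm}[ht]
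\caption{Core, Scouts and Bettors for OSLR}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $T,t_0,k,k_0,\mu,L$
\STATE Let $p_1$ be uniform on $[d]$. Fill the slots independently from $p_1$.
\FOR{$b=1,\dots,n$}
\STATE Draw $O_I$ for every dyadic interval $I$ that starts at $b$.
\STATE Form $C_b$ and reset the trackers of its new members. Start and stop bettors.
\STATE Compute $w_b$ by \eqref{eq:w} and $\beta_b$ by \eqref{eq:beta}.
\FOR{$t\in\mc T_b$}
\STATE Observe the core, the watched features and $\bigcup_{I\ni b}O_I$.
\STATE Predict $\widehat y_t=\ip{x_t}{w_b+\beta_b}$ and observe $y_t$.
\ENDFOR
\STATE Apply the updates \eqref{eq:tracker}, \eqref{eq:p} and \eqref{eq:Y}.
\STATE Independently for each slot, keep its feature with probability $1/Z_b$, and otherwise redraw it from $m_b/\norm{m_b}_1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} observes at most $2s+k_1\ell_T\le k_0$ features per round and predicts with a $2s$-sparse vector. It uses polynomially many arithmetic operations in $d$ and $T$.

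\subsection{Main Result}

\begin{theorem}\label{thm:main}
Suppose that the examples satisfy block RIP with parameters $(\mu,L,2s,t_0)$, and that $4s+2\ell_T\le k_0\le d$. For every comparator path and every $h\in(0,1]$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\E\Regret_T(u)\le C\Lambda\left(\frac{Nd}{k_0}\ln^2(dT)+\Delta_h\right)+kTh^2,
\qquad\Lambda=\frac{t_0\ln(dT)}\mu,
\end{equation}
where $C$ is a universal constant. In particular,
\begin{equation}\label{eq:main2}
\E\Regret_T(u)=O\!\left(\Lambda\frac{Nd}{k_0}\ln^2(dT)+\min\Big\{\Lambda M,\ (kT)^{1/3}(\Lambda P)^{2/3}\Big\}\right).
\end{equation}
\end{theorem}

Comparators of $\ell_1$-norm at most $\rho\ge1$ are handled by dividing the labels by $\rho$ and multiplying the predictions by $\rho$. This multiplies the bound by $\rho^2$. On a fixed sequence, the best $k$-sparse vector $w$ is a least-squares fit on its support. So $\mu T\norm w_2^2\le\sum_t\ip{x_t}{w}^2\le T$, and we may take $\rho=\sqrt{k/\mu}$. This gives the following bound, with no restriction on the norm.

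\begin{corollary}\label{cor:static}
On a fixed sequence satisfying the assumptions of Theorem~\ref{thm:main}, the rescaled algorithm has expected regret $O\big(\frac{t_0k^2d}{\mu^2k_0}\ln^3(dT)\big)$ against the best $k$-sparse vector in hindsight.
\end{corollary}

\subsection{Proof of the Main Result}

We state four lemmas and derive the theorem from them. Their proofs are in Appendix~\ref{app:upper}.

First we make the comparator constant on blocks. Replace $(u_t,V_t)$ by its value in the first round of the block. This increases neither $N$ nor $\Delta_h$. The loss of a round is $4$-Lipschitz in the $\ell_1$-norm on the unit $\ell_1$-ball, so the comparator's total loss changes by at most $4t_0P\le8t_0\Delta_h$. This is absorbed in \eqref{eq:main}. From now on we write $u_b$ and $V_b$ for the values in block $b$.

RIP is used only in the first lemma, which separates the coordinates.

\begin{lemma}[Decomposition]\label{lem:decomp}
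We have $\E\Regret_T(u)\le t_0\E[\Psi-\Gamma]$, where
\[
\Psi=\sum_{b=1}^n\sum_{i=1}^dr_{b,i}(u_b(i)),\qquad
\Gamma=\sum_{b=1}^n\left(2\ip{g_b}{\beta_b}-L\norm{\beta_b}_2^2\right).
\]
\end{lemma}

The rest of the proof compares two counts of spikes:
\[
A=\sum_{b=1}^n|E_b\cap V_b|,\qquad B=\sum_{b=1}^n\sum_{i\in E_b}p_b(i).
\]
The first counts the spikes of the comparator's features. The second counts all spikes, weighted by $p_b$. A feature outside the core can only help the comparator substantially by spiking, and so $A$ controls $\Psi$.

\begin{lemma}[Cost of the Core]\label{lem:cost}
On every run,
\[
\Psi\le\frac{28z^2}\mu\,(2\Delta_h+2N+3A)+\frac{577}\mu+knh^2 .
\]
\end{lemma}

In the next bound, the factor $d/k_1$ does not multiply $B$. The scouts miss most spikes of relevant features, but they miss the spikes of competing features at the same rate.

\begin{lemma}[Search]\label{lem:search}
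\[
\E A\le\frac d{k_1}\cdot\frac{N\ln(3Qd)+1}{\ln2}+\frac k{\ln2}\E B .
\]
\end{lemma}

The bettors profit from spikes whether or not they are reported.

\begin{lemma}[Winnings]\label{lem:win}
\[
\E\Gamma\ge\frac2{7L}\big(s\ln Q\cdot\E B-\ln Q-4\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemmas~\ref{lem:cost}, \ref{lem:search} and \ref{lem:win}. In the resulting bound on $\E[\Psi-\Gamma]$, the coefficient of $\E B$ is
\[
\left(\frac{3\cdot28\cdot72}{\ln2}\cdot\frac k\mu-\frac{2s}{7L}\right)\ln Q
\le(8726-9362)\frac{k\ln Q}\mu<0 .
\]
We may therefore drop this term. Since $d/k_1\le2\ell_Td/k_0$, $L\ge\mu$ and $\ln Q=O(\ln(dT))$, the remaining terms and Lemma~\ref{lem:decomp} give \eqref{eq:main}.

Letting $h\to0$ gives the bound with $M$, which also covers $P=0$. For the bound with $P>0$, take $h=(\Lambda P/(kT))^{1/3}$ if this is at most $1$. Otherwise $(kT)^{1/3}(\Lambda P)^{2/3}\ge T$. In that case apply \eqref{eq:main} to the zero path with $h\to0$, and use that the zero path has loss at most $T$. This proves \eqref{eq:main2}.
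\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section the $x_t$ are independent and uniform on $\{-1,1\}^d$, so that $\mu=L=t_0=1$ at every sparsity level. The labels lie in $\{-1,1\}$ and follow the comparator:
\begin{equation}\label{eq:model}
\Pr[y_t=1\mid x_t,\text{the past}]=\tfrac12\big(1+\ip{x_t}{u_t}\big).
\end{equation}
The learner may be randomized, nonlinear and computationally unbounded. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $k,k_0\in[d]$, let $N\ge k$ be an integer, and let $M\ge2N$ and $P\ge N$. For every learner with budget $k_0$ there is a comparator path, with parameters at most $N$, $M$ and $P$, such that under \eqref{eq:model}
\[
\E\Regret_T(u)=\Omega\!\left(\min\Big\{T,\frac{Nd}{k_0}\Big\}+\min\Big\{\frac Tk,\ M,\ (kT)^{1/3}P^{2/3}\Big\}\right).
\]
The second term is necessary even if the learner knows the support and observes all features.
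\end{theorem}

For these designs and parameters, \eqref{eq:main2} is thus optimal up to logarithms whenever $Nd/k_0\le T$ and $\min\{M,(kT)^{1/3}P^{2/3}\}\le T/k$.

The next result shows that no analysis that also tolerates an environment reacting to the queries can give the additive bound.

\begin{theorem}\label{thm:visible}
Suppose that $u_t$ in \eqref{eq:model} may depend on $S_1,\dots,S_{t-1}$. Then there is an environment with $k=N=1$ in which, for every learner with budget $k_0$,
\[
\E M\le Tk_0/d\qquad\text{and}\qquad\E\Regret_T(u)\ge T/4 .
\]
\end{theorem}

\section{Conclusions and Future Work}

Under RIP, selecting features and tracking their coefficients have separate costs, and an efficient algorithm pays only their sum up to logarithms.

Several questions remain. Our upper bound is linear in the block length $t_0$, which for a fixed sequence is at least the order of the RIP. Our lower bounds do not show that this factor is needed. Can it be removed? Can the upper isometry bound be dropped? Finally, suppose that the comparator keeps returning to a pool of $r$ features, with $k_0\ll r\ll d$. Our bound charges $d/k_0$ for every return. Is $r/k_0$ enough after a feature's first appearance?

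\appendix

\section{Proofs for Agnostic Setting}\label{app:upper}

We record three facts about the algorithm.
\begin{enumerate}
\item[(F1)] The quantities $p_b$, $C_b$, $w_b$, $g_b$, and the spikes ending at or before $b$, are determined by the examples and by the sets $O_I$ of intervals that end \emph{strictly before} $b$. They do not depend on the slots. This follows by induction on $b$, because $O_I$ affects them only through the update \eqref{eq:p} after the last block of $I$.
\item[(F2)] We always have $p_b(i)\ge1/(3Qd)$, because $Z_b\le3$.
\item[(F3)] The first core is empty, and $C_{b+1}\setminus C_b\subseteq R_b$. Indeed, $1/d<1/s$, and for $i\notin R_b$,
\[
p_{b+1}(i)\le\frac{p_b(i)+1/(Qd)}{1+1/Q}\le\max\{p_b(i),1/d\}.
\]
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Expand both losses around $w_b$. The regret in block $b$, divided by $t_0$, equals
\[
2\ip{g_b}{u_b-w_b}-(u_b-w_b)^\top\Sigma_b(u_b-w_b)-2\ip{g_b}{\beta_b}+\beta_b^\top\Sigma_b\beta_b .
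\]
The vectors $u_b-w_b$ and $\beta_b$ are $2s$-sparse. They are determined by $\mc F_{b-1}$ and the learner's random choices, which are independent of the examples. By block RIP, replacing the two quadratic forms by $\mu\norm{u_b-w_b}_2^2$ and $L\norm{\beta_b}_2^2$ can only increase the expectation. Dropping the index $b$, it remains to show
\[
2\ip g{u-w}-\mu\norm{u-w}_2^2\le2\ip{\tilde g}{u-v}-\mu\norm{u-v}_2^2 .
\]
This is an equality if $\norm v_1\le1$. Otherwise let $\gamma=\norm{v-w}_1=\norm v_1-1$. Since $\norm u_1\le1$, we have $\ip{\sign(v)}{v-u}\ge\gamma$. Hence
\[
2\ip{\tilde g}{u-v}-2\ip g{u-w}=-2\ip g{v-w}+8\ip{\sign(v)}{v-u}\ge4\gamma .
\]
On the other hand, $\mu\norm{u-v}_2^2-\mu\norm{u-w}_2^2=\mu\ip{v-w}{v+w-2u}\le4\gamma$.
\end{proof}

To prove Lemma~\ref{lem:cost}, we first consider a constant coefficient, inside and outside the core.

\begin{lemma}\label{lem:inside}
Let $i$ be in the core throughout an interval $J$ of blocks, and let $a\in\mc G$. Then $\sum_{b\in J}r_{b,i}(a)\le28z^2/\mu$. If $a=0$ and $i$ enters the core at the first block of $J$, then the sum is at most $576|J|/(\mu Q)$.
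\end{lemma}

\begin{proof}
For $a'\in\mc G$ put $y=2\lambda\tilde g_b(i)(a'-v_b(i))$. Since $|\tilde g_b(i)|\le6$, we have $|y|\le1/6$ and $y^2\le\lambda\mu(a'-v_b(i))^2$. By \eqref{eq:prod}, $e^{\lambda r_{b,i}(a')}\le1+y$. The mean of $y$ under $\nu_i$ is zero, so the denominator in \eqref{eq:tracker} is at most $1$.

Each update therefore increases $\ln\nu_i(a)$ by at least $\lambda r_{b,i}(a)-2/Q$. If $\nu$ is the tracker at the start of $J$, then
\[
\lambda\sum_{b\in J}r_{b,i}(a)\le\ln\frac1{\nu(a)}+\frac{2|J|}Q .
\]
We always have $\nu(a)\ge1/(3Q^2)$ and $|J|\le Q$, and $144(\ln(3Q^2)+2)\le28z^2$. This proves the first claim. In the second case $\ln(1/\nu(0))\le2/Q$, so the right side is at most $4|J|/Q$.
\end{proof}

\begin{lemma}\label{lem:outside}
Let $i$ be outside the core throughout an interval $J$ of blocks, and let $|a|\le1$. Write $c(J)$ for the number of spikes of $i$ contained in $J$. Then
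\[
\sum_{b\in J}r_{b,i}(a)\le\frac{28z^2}\mu\big(1+c(J)\big).
\]
\end{lemma}

\begin{proof}
Here $r_{b,i}(a)=2ag_b(i)-\mu a^2$, so we may assume $a\ne0$. Write $G_I=\sum_{b\in I}g_b(i)$. We claim that every dyadic $I\subseteq J$ satisfies
\begin{equation}\label{eq:tree}
|G_I|\le z\sqrt{|I|}\,\max\{1,3c(I)\}.
\end{equation}
If $c(I)=0$ then $I$ is not loud, since a loud interval contains a minimal loud one. So \eqref{eq:tree} holds in this case, which includes $|I|=1$. If $c(I)\ge1$, let $I_1,I_2$ be the halves of $I$. Since $c(I_1)+c(I_2)\le c(I)$, induction on the length gives
\[
|G_I|\le z\sqrt{|I|/2}\,\big(\max\{1,3c(I_1)\}+\max\{1,3c(I_2)\}\big)\le4c(I)\,z\sqrt{|I|/2}.
\]
As $4/\sqrt2<3$, this proves \eqref{eq:tree}.

Let $m$ be the smallest power of two with $\sqrt m\ge2z/(\mu|a|)$. Then
\[
2|a|z\sqrt m\le\mu a^2m\qquad\text{and}\qquad2|a|z\sqrt m\le4\sqrt2\,z^2/\mu .
\]
Partition $J$ into dyadic intervals of length $m$ and at most two dyadic intervals of each smaller length. By \eqref{eq:tree}, a part $I$ contributes at most
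\[
\Big(2|a|z\sqrt{|I|}-\mu a^2|I|\Big)+6|a|z\sqrt m\,c(I).
\]
The last terms sum to at most $17z^2c(J)/\mu$. The bracket is nonpositive when $|I|=m$. Over the shorter parts, $\sum_I\sqrt{|I|}\le2\sqrt m/(\sqrt2-1)$. So their brackets sum to at most $\frac{8\sqrt2}{\sqrt2-1}z^2/\mu\le28z^2/\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Fix a run of the algorithm. We round the comparator with a random offset, which is used only in this proof. If $h\ge1/Q$, let $h'$ be the power of two in $(h/2,h]$. Otherwise let $h'=1/Q$. In both cases $\Delta_{h'}\le2\Delta_h$ and $knh'^2\le knh^2+1$. With one variable $U$ uniform on $[0,1)$, set
\[
\bar u_b(i)=h'\lfloor u_b(i)/h'+U\rfloor\in\mc G .
\]
This has mean $u_b(i)$ and variance at most $h'^2$, and it vanishes when $u_b(i)=0$. The number $\bar M$ of coefficient changes of $\bar u$ has mean $\Delta_{h'}$. Each $r_{b,i}$ is a quadratic with leading coefficient $-\mu$, so
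\begin{equation}\label{eq:round}
\Psi\le\E_U\sum_{b,i}r_{b,i}(\bar u_b(i))+knh^2+1 .
\end{equation}

Fix $U$. For each feature $i$, cut $[n]$ into maximal intervals, called \emph{pieces}, on which both $\bar u_b(i)$ and membership of $i$ in the core are constant. Call a piece \emph{free} if its coefficient is zero and it either lies outside the core or begins with an entry into the core. Free pieces outside the core contribute nothing. Those inside have total length at most $sn\le Q$, so by Lemma~\ref{lem:inside} they contribute at most $576/\mu$.

A piece that is not free begins in one of three ways.
\begin{enumerate}
\item It begins at $b=1$ with a nonzero coefficient. There are at most $|V_1|\le N$ such pieces.
\item It begins with a change of $\bar u_b(i)$. There are at most $\bar M$ such pieces.
\item It begins when $i$ enters or leaves the core between blocks $b-1$ and $b$, with $i\in V_{b-1}\cap V_b$.
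\end{enumerate}
For the third kind, call a maximal interval of blocks with $i\in V_b$ a \emph{stint} of $i$. There are at most $N$ stints in total. By (F3), an entry within a stint requires $i\in R_{b-1}\cap V_{b-1}$, so there are at most $A$ of these. Entries and exits alternate, so there are at most $A+N$ exits within stints.

Thus at most $\bar M+2N+2A$ pieces are not free. Any such piece outside the core has a nonzero coefficient, so the spikes it contains are counted in $A$. Lemmas~\ref{lem:inside} and \ref{lem:outside} now give
\[
\sum_{b,i}r_{b,i}(\bar u_b(i))\le\frac{28z^2}\mu(\bar M+2N+3A)+\frac{576}\mu .
\]
Substituting in \eqref{eq:round} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
By \eqref{eq:p} and $\ln Z_b\le Z_b-1$,
\[
\ln p_{b+1}(i)-\ln p_b(i)\ge\one[i\in R_b]\ln2-\sum_{j\in R_b}p_b(j)-\frac1Q .
\]
Sum this over all $b$ and $i\in V_b$. The left side telescopes over each stint, where it is at most $\ln(3Qd)$ by (F2). Using $|V_b|\le k$ and $kn\le Q$, we obtain
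\begin{equation}\label{eq:winnow}
\ln2\sum_b|R_b\cap V_b|\le N\ln(3Qd)+1+k\sum_b\sum_{j\in R_b}p_b(j).
\end{equation}
At most one spike of a feature ends at a given block, so
\[
\one[i\in R_b]=\sum_{I\text{ ending at }b}\one[(i,I)\text{ is a spike}]\cdot\one[i\in O_I].
\]
By (F1), the set $O_I$ is independent of the pair formed by $p_b(i)$ and the first indicator. Also $\Pr[i\in O_I]=k_1/d$. Hence the two sums in \eqref{eq:winnow} have expectations $(k_1/d)\E A$ and $(k_1/d)\E B$. Dividing by $(k_1/d)\ln2$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:win}]
Fix a block $b$ and a feature $i$, and write $\theta_j=Y_j/(1+Y_j)\in(0,1)$ for the bettors running on it. At most two of them have any given interval length, and doubling the length divides the rate by $\sqrt2$. Therefore
\[
\Big(\sum_j\theta_j\eta_j\Big)^2
\le2\sum_j\theta_j\eta_j\sum_{j':\,\eta_{j'}\le\eta_j}\eta_{j'}
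\le\frac4{1-2^{-1/2}}\sum_j\theta_j\eta_j^2
\le14\sum_j\theta_j\eta_j^2 .
\]
By \eqref{eq:beta},
\begin{equation}\label{eq:split}
2g_b(i)\beta_b(i)-L\beta_b(i)^2\ge\frac2{7L}\sum_j\theta_j\big(\xi_j\eta_jg_b(i)-\eta_j^2\big).
\end{equation}

Consider one bettor, and put $y=\xi\eta g_b(i)-\eta^2$. Since $\eta\le1/6$, we have $|y|\le1/2$ and $y^2\le5\eta^2$. By \eqref{eq:prod}, its updated state satisfies $Y'=Ye^{y-5\eta^2}\le Y(1+y)$. Hence
\[
\ln(1+Y')-\ln(1+Y)\le\ln(1+\theta y)\le\theta y .
\]
Over its lifetime, its terms in the sum in \eqref{eq:split} thus total at least $\ln(1+Y_{\rm final})-1/Q$. This is at least $-1/Q$ whenever it stops.

Suppose that $(i,I)$ is a spike and that $i$ is watched throughout $I$. Then the bettor on $(i,I)$ with the correct sign finishes with
\[
Y_{\rm final}\ge\frac1Q\exp\Big(\eta z\sqrt{|I|}-6\eta^2|I|\Big)=\frac{e^{z^2/24}}Q=Q^2 .
\]
Let $W$ be the number of spikes that are watched throughout. There are at most $4dn\le4Q$ bettors, so
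\begin{equation}\label{eq:gain}
\Gamma\ge\frac2{7L}(2W\ln Q-4).
\end{equation}

To bound $\E W$, condition on the examples and on all the sets $O_I$. By (F1), this fixes the weights and the spikes. The slots remain independent, and by \eqref{eq:p} each has distribution $p_b$ in block $b$. Consider a spike $(i,I)$ with $I=\{b_1,\dots,b_2\}$. A given slot holds $i$ at $b_1$, and is not redrawn before block $b_2$, with probability
\[
q=p_{b_1}(i)\prod_{b=b_1}^{b_2-1}Z_b^{-1}\le p_{b_1}(i)<1/s .
\]
So the spike is watched throughout with probability at least $1-(1-q)^s\ge sq/2$.

The spikes of $i$ are disjoint, so $i\notin R_b$ for $b_1\le b<b_2$. Iterating \eqref{eq:p} then gives $p_{b_2}(i)\le q+|I|/(Qd)$. The lengths of all spikes sum to at most $dn\le Q$. Hence the conditional expectation of $W$ is at least $\frac s2(B-1/d)\ge(sB-1)/2$. Substituting in \eqref{eq:gain} completes the proof.
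\end{proof}

\section{Proofs for Lower Bounds}\label{app:lower}

Under \eqref{eq:model}, the expected regret in round $t$ is $\E(\widehat y_t-\ip{x_t}{u_t})^2\ge0$. The learner's \emph{history} consists of its random choices and its observations in earlier rounds. The first proof uses the standard testing arguments of Le Cam and Assouad.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each term we give a distribution over paths. Some fixed path is at least as bad as the average, and the larger of the two terms is at least half of their sum.

\emph{Search.} Use $N$ phases of $m=\lceil d/(2k_0)\rceil$ rounds, cut off at $T$, and set $u_t=0$ afterwards. In each phase draw $(i,\sigma)$ uniformly and independently from $[d]\times\{-1,1\}$. Let $u_t=\sigma e_i/2$, where $e_i$ is a standard basis vector. There are at most $N$ insertions and $2N$ changes, and the variation is at most $N$.

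Fix a round $t$ in some phase, and condition on the earlier phases. Let $\mc P_{i,\sigma}$ be the joint law of the history and $x_t$. Let $\mc P_0$ be the same law when the labels of this phase are independent fair signs. A round in which $i$ is not observed has the same conditional law under both. A round in which it is observed contributes divergence $-\frac12\ln\frac34\le\frac14$. By the chain rule, the average over $(i,\sigma)$ of $\mathrm{KL}(\mc P_0\|\mc P_{i,\sigma})$ is at most $(m-1)k_0/(4d)\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Averaged over $(i,\sigma)$, the event $\sigma x_t(i)\widehat y_t\le0$ has probability at least $1/2$ under $\mc P_0$. It therefore has probability at least $1/4$ under the true law. On this event $(\widehat y_t-\ip{x_t}{u_t})^2\ge1/4$. So the expected regret is at least $\min\{T,Nm\}/16$.

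\emph{Tracking.} Let $V_t=[k]$, reveal all features, and set
\[
a=\min\left\{\frac1{2k},\ \Big(\frac M{12kT}\Big)^{1/2},\ \Big(\frac P{24kT}\Big)^{1/3}\right\},\qquad
m=\left\lceil\frac1{12a^2}\right\rceil .
\]
In each phase of $m$ rounds, draw fresh uniform signs $\sigma_1,\dots,\sigma_k$ and let $u_t(i)=a\sigma_i$ for $i\le k$. There are at most $12ka^2T\le M$ changes, and the variation is at most $24ka^3T\le P$.

Given the history, $\widehat y_t$ is a function of $x_t$. Put $c_i=\E[\widehat y_tx_t(i)\mid\text{history}]$. By Bessel's inequality, the expected regret in round $t$ is at least $\sum_{i\le k}\E(c_i-a\sigma_i)^2$. All label probabilities lie in $[1/4,3/4]$, and flipping $\sigma_i$ changes them by $a$. So the divergence between the two laws of the history is at most $(m-1)\cdot16a^2/3\le4/9$, and their total variation distance is below $1/2$. It follows that $\Pr[c_i\sigma_i\le0]\ge1/4$. The expected regret is thus at least $kTa^2/4$, which has the order of the second term.
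\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:visible}]
Draw $i\in[d]$ and a sign $\sigma_1$ uniformly, and let $V_t=\{i\}$ and $u_t=\sigma_te_i/2$. If $i\in S_t$, draw $\sigma_{t+1}$ afresh. Otherwise keep $\sigma_{t+1}=\sigma_t$.

We claim that $(i,\sigma_t)$ is uniform given the history before round $t$. This holds for $t=1$. Assume it for $t$. If $i\notin S_t$, the observed features and label are uniform for either value of $\sigma_t$. If $i\in S_t$, they are uniform after averaging over $\sigma_t$, and $\sigma_{t+1}$ is fresh. In both cases the observation is uniform given $(i,\sigma_{t+1})$, which proves the claim for $t+1$.

Consequently $\Pr[i\in S_t]\le k_0/d$, and so $\E M\le Tk_0/d$. Moreover, $\sigma_t$ is independent of $(i,x_t,\widehat y_t)$. The expected regret in each round is therefore $\E(\widehat y_t-\sigma_tx_t(i)/2)^2\ge1/4$.
\end{proof}

\end{document}
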